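# Minimum Entropy Spanning Trees in Graphs of Degree Δ: Beating log₂ e by Δ^(−1/2+o(1)) (and No More, under Unique Games)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonchiş and Istrate introduced the Minimum Entropy Spanning Tree problem, bounded the additive error of the greedy algorithm by $\log_2 e$ bits (one nat), and left open whether this is optimal. We determine, up to a factor $\Delta^{o(1)}$, how much the bound can be improved on graphs of maximum degree $\Delta$, for large fixed $\Delta$.

We give a randomized polynomial-time algorithm with error $1-\Delta^{-1/2-o(1)}$ nats. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no such algorithm has error $1-C\sqrt{\ln\Delta/\Delta}$, where $C$ is an absolute constant. Both results extend to Minimum Entropy Set Cover with sets of size at most $\Delta$. On graphs of degree $\Delta$ the greedy algorithm itself has worst-case error $1-\Delta^{-1+o(1)}$.

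## 1 Introduction

Minimum entropy covering problems ask for a cover whose load is spread as unevenly as possible. Halperin and Karp [HK05] introduced the set cover version and showed that the greedy algorithm has constant additive error. Cardinal, Fiorini and Joret [CFJ08a] proved that this constant is one nat, and that achieving any smaller constant is NP-hard.

Bonchiş and Istrate [BI14a] carried the objective over to submodular covering. Their main application is the Minimum Entropy Spanning Tree problem (MEST), in which every edge of a spanning tree is paid for by one of its endpoints. They proved it NP-hard, bounded the greedy error by one nat, and asked whether this bound is optimal.

Restricted instances can allow a smaller error. One bit is achievable when every element lies in two sets [CFJ08b], and there are improvements when the average element lies in very few sets [BI14b]. A complementary problem, in which a spanning tree is deleted, is studied in [INNW26]. For sets of size at most $\Delta$, the best general guarantee we know of is implicit in the greedy analysis [CFJ10]. It improves on one nat by about $\ln\Delta/(2\Delta)$.

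In this paper we show that on graphs of maximum degree $\Delta$ the improvement can be as large as $\Delta^{-1/2-o(1)}$. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it cannot exceed $O(\sqrt{\ln\Delta/\Delta})$. A proof of the conjecture has recently been announced [Ope26], but we keep it as an explicit hypothesis. An example shows that greedy gains only $O(\ln^2\Delta/\Delta)$ in the worst case.

The closest analogue is in constraint satisfaction with $\Delta$ occurrences per variable. There Håstad [Hås00] beats a random assignment by $\Omega(1/\Delta)$, Barak et al. [BMO+15] obtain $\Omega(1/\sqrt\Delta)$ for odd-arity parities and for triangle-free instances, and Trevisan [Tre01] proves hardness by random sparsification. We borrow from [BMO+15] the idea of biasing some choices by the fluctuations of others. Our algorithm needs no assumption on short cycles. Our lower bound sparsifies, as in [Tre01], a test in the style of Austrin and Mossel [AM09].

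The paper is organized as follows. Section 2 gives definitions, and Section 3 treats the greedy algorithm. Section 4 introduces a linear program and an overlap coefficient. Section 5 states the main result, whose two parts are proved in Sections 6 and 7. Section 8 gives applications.

## 2 Preliminaries

Entropy is measured in nats, and $0\ln0=0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Definition 1 [MIN-ENTROPY SPANNING TREE] (MEST).**

1. [GIVEN:] A connected graph $G=(V,E)$ with $n\ge2$ vertices.
2. [SOLUTIONS:] A spanning tree, each edge of which is *paid for* by one of its endpoints. The *load* $x_v$ is the number of edges paid for by $v$.
3. [OBJECTIVE:] Minimize the entropy of the distribution $x/(n-1)$.

The *score* of a solution is $\sum_v x_v\ln x_v$, and OPT is the largest score. The entropy equals $\ln(n-1)-\text{score}/(n-1)$. Thus additive error at most $\varepsilon$ means score at least $\mathrm{OPT}-\varepsilon(n-1)$.

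We use three known statements.

**Hypercontractivity** [O'D14, Chapter 9]. If $b$ is a polynomial of degree at most $R$ in independent uniform signs and $p\ge2$, then $\|b\|_p\le(p-1)^{R/2}\|b\|_2$.

**Unique Games Conjecture** [Kho02], in its standard biregular form. A *game* is a biregular bipartite graph on $X\cup Y$ with a permutation $\pi_{xy}$ of $[L]$ on each edge. A labeling $\sigma$ satisfies $xy$ if $\sigma(x)=\pi_{xy}(\sigma(y))$. The conjecture says that for every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish two cases:

- YES: some labeling satisfies at least a $1-\zeta$ fraction of the edges.
- NO: no labeling satisfies more than a $\zeta$ fraction.

**Mossel's theorem** ([Mos10], in the form used in [AM09]). Let $\mu$ be a distribution on $\mathbb F_q^q$ with full support and uniform, pairwise independent coordinates. For every $\eta>0$ there are $\tau>0$ and $k$ such that the following holds for all $L$. Draw $\xi_1,\dots,\xi_q\in\mathbb F_q^L$ so that the vectors $(\xi_1(j),\dots,\xi_q(j))$, $j\in[L]$, are independent samples of $\mu$. If $h:\mathbb F_q^L\to[0,1]$ has low-degree influences $\mathrm{Inf}_j^{\le k}(h)<\tau$ for all $j$, then
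$$\mathbb E\prod_i h(\xi_i)\ge(\mathbb Eh)^q-\eta .$$

Recall also that $\mathrm{Inf}^{\le k}_j$ is convex. For $[0,1]$-valued functions it is at most $1$, and its sum over $j$ is at most $k$.

## 3 The Greedy Algorithm

For $A\subseteq V$, let $f(A)$ be the largest size of a forest all of whose edges meet $A$. This function is monotone and submodular [BI14a], and every load vector satisfies $x(A)\le f(A)$.

GREEDY maintains a forest, initially empty. The *gain* of a vertex is the number of components, other than its own, in which it has a neighbor. This equals its marginal value under $f$ with respect to the vertices chosen so far. GREEDY repeatedly chooses a vertex of largest gain, which pays for one edge into each such component.

The factorial bound behind the next lemma appears in [CFJ10, BI14a]. We include a direct proof.

**Lemma 1.** *If an optimal solution has $k$ vertices of positive load, then GREEDY has score at least $\mathrm{OPT}-(n-1)+k$.*

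**Proof.** Let $x$ be the optimal load vector. For an integer $t\ge1$, let $W_t$ be the set of vertices chosen with gain greater than $t$, and let $A=\{v:x_v>t\}$. Once $W_t$ has been chosen, all gains are at most $t$. So $x(A)\le f(A)\le f(W_t)+t|A|$, that is, $f(W_t)\ge\sum_v(x_v-t)^+$. The greedy score is therefore
$$\sum_{t\ge1}f(W_t)\ln\frac{t+1}{t}\ \ge\ \sum_v\ln(x_v!).$$
Finally, $\ln(s!)\ge s\ln s-s+1$ for $s\ge1$. ∎

Since $k\ge(n-1)/\Delta$, the greedy error is at most $1-1/\Delta$. This is nearly tight.

**Proposition 1.** *For every large $\Delta$ there is a graph of maximum degree $\Delta$ on which every run of GREEDY has error at least $1-O(\ln^2\Delta/\Delta)$.*

**Proof.** Let $h=\Delta-6$ and $M=(h+4)!$. Start with an $h\times M$ array of isolated vertices.

- For each column, add a *column vertex* adjacent to its entries.
- Cut row $i$ into blocks of $i+4$ entries. For each block, add a *block vertex* adjacent to its entries.
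- Add a path through the block vertices of rows $h,h-1,\dots,1$, in this order, and then through the column vertices.

Suppose that only block vertices have been chosen so far, and let $i$ be the largest row with an unchosen block vertex. That vertex has gain at least $i+4$. All entries of rows greater than $i$ lie in one component, so a column vertex has gain at most $i+3$. An entry has gain at most $2$.

Hence GREEDY chooses all block vertices first, after which at most $M$ edges remain to be added. Its score is at most
$$\sum_{i=1}^h\frac{M}{i+4}(i+6)\ln(i+6)+M\ln\Delta=M\bigl(h\ln h-h+O(\ln^2h)\bigr).$$
The column stars show that $\mathrm{OPT}\ge Mh\ln h$. Since $n=M(h+O(\ln h))$, the claim follows. ∎

## 4 Linear Programming Formulation and an Overlap Coefficient

Put $D=\Delta+1$ and $\lambda=2+\ln D$. A nonempty set is *admissible* if it lies in the closed neighborhood of some vertex, so it has size at most $D$. A *packing* is a family of disjoint admissible sets, called *parts*. Its score is $\sum_P|P|\ln|P|$.

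**Lemma 2.**

*(a) A solution of MEST with $k$ vertices of positive load yields a partition of $V$ into $k+1$ admissible parts with the same score.*

*(b) A packing with $s$ parts yields, in polynomial time, a solution of MEST whose score is smaller by at most $\lambda s$.*

**Proof.** (a) Root the tree. Assign each nonroot vertex to the vertex that pays for its parent edge, and make the root a singleton part.

(b) For each part, choose a center whose closed neighborhood contains it, and draw an arc from every member to the center. Out-degrees are at most one, so the directed cycles (including loops and 2-cycles) are vertex-disjoint. Delete one arc from each cycle.

The remaining arcs form a forest, and each part has lost at most one arc. This costs at most $1+\ln D$ per part. Let the head of each arc pay for it, and extend the forest to a spanning tree. Neither merging parts with a common center nor adding edges lowers the score. ∎

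As in [CFJ10], we relax partitions to *fractional partitions*. These are weights $z_S\ge0$ on admissible sets with $\sum_{S\ni v}z_S=1$ for every $v$. Write
$$\Phi(z)=\sum_Sz_S|S|\ln|S|,\qquad Z=\sum_Sz_S .$$
Note that $\sum_S z_S|S|=n$.

**Definition 2.** Let $K(v,w)=\sum_{S\ni v,w}z_S$. The *overlap coefficient* of $z$ is
$$\kappa=\frac1n\sum_{v,w}K(v,w)^2 .$$

When $\kappa$ is large, standard rounding by exponential clocks (see, e.g., [BNS13]) is good enough.

**Proposition 2.** *For $D\ge3$, one can sample a packing with at most $\lambda Z$ parts in expectation and expected score at least $\Phi(z)-n+\kappa n/(16D)$.*

**Proof.** During the time interval $[0,\ln D]$, let each $S$ arrive according to an independent Poisson process of rate $z_S$. At each arrival, the still uncovered elements of $S$, if there are any, form a part.

Let $Q_S(t)$ be the number of elements of $S$ uncovered at time $t$. Its mean is $\rho_S(t)=|S|e^{-t}$, and
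$$\operatorname{Var}Q_S(t)=\sum_{v,w\in S}e^{-2t}\bigl(e^{tK(v,w)}-1\bigr)\ge te^{-2t}\sum_{v,w\in S}K(v,w).$$
The second derivative of $s\ln s$ is at least $1/D$ on $(0,D]$. So the expected score is
$$\sum_Sz_S\int_0^{\ln D}\mathbb E[Q_S\ln Q_S]\,dt\ \ge\ \sum_Sz_S\int_0^{\ln D}\Bigl(\rho_S\ln\rho_S+\frac{\operatorname{Var}Q_S}{2D}\Bigr)dt .$$
For $t\ge\ln D$ we have $\rho_S\ln\rho_S\le0$. Hence the first term integrates to at least $\int_0^\infty\rho_S\ln\rho_S\,dt=|S|(\ln|S|-1)$. For the second term, use $\int_0^1te^{-2t}dt\ge1/8$ and $\sum_Sz_S\sum_{v,w\in S}K(v,w)=\kappa n$. ∎

## 5 Main result

**Theorem 1.** *There is an absolute constant $C$ such that, for every sufficiently large fixed $\Delta$, the following hold for MEST on graphs of maximum degree at most $\Delta$.*

*(a) A randomized polynomial-time algorithm finds, with probability at least $2/3$, a solution with additive error at most*
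$$1-\frac{1}{\sqrt\Delta\,(\ln\Delta)^{C\ln\ln\Delta}}\quad\text{nats.}$$

*(b) If the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then no randomized polynomial-time algorithm achieves, with probability at least $2/3$, additive error at most*
$$1-C\sqrt{\frac{\ln\Delta}{\Delta}}\quad\text{nats.}$$

## 6 A biased rounding for small overlap

Put $R=\lceil\log_2\ln D\rceil$ and $g=D^{-1/2}\lambda^{-2R}$.

**Proposition 3.** *If $D$ is large and $\kappa\le\sqrt D$, one can sample a packing with at most $2\lambda Z$ parts in expectation and expected score at least $\Phi(z)-n+gn$.*

The rounding has two stages. The first samples sets independently. The second slightly favors sets in which the first stage left unusually many elements uncovered. The benefit is linear in the bias, while the damage is quadratic in the bias and proportional to $\kappa$.

**Proof.** A *point* is a pair $(S,\ell)$ of an admissible set and a real *level*. It *covers* the elements of $S$. Given a collection of points, assign each $v$ to the highest point covering it, and let $L_v$ be the level of that point. Define
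$$F=\sum_v(1+L_v)-\sum_{(S,\ell)}e^{\ell}.$$
We output the parts formed by the points of level at least $-1$.

A point of level $\ell$ that receives $s$ elements contributes $s(1+\ell)-e^\ell$ to $F$. This is at most $s\ln s$, and it is negative when $\ell<-1$. So the output has score at least $F$.

*The unbiased process.* Give each $S$ an independent Poisson process of rate $z_S$ on the levels $(-\infty,\ln|S|]$. Then $\mathbb E\sum e^\ell=n$, and
$$\Pr[L_v\le\ell]=e^{-\Lambda_v(\ell)},\qquad\text{where }\Lambda_v(\ell)=\sum_{S\ni v}z_S(\ln|S|-\ell)^+ .$$
Thus $\Lambda_v(L_v)$ is exponential with mean one. Since $\Lambda_v(\ell)\ge\sum_{S\ni v}z_S\ln|S|-\ell$, the expected value $F_0$ of $F$ under this process satisfies
$$F_0\ge\Phi(z)-n.\tag{1}$$

The function $\Lambda_v$ is 1-Lipschitz, is at least $1$ at $-1$, and vanishes from $\ln D$ on. So some integer $j\in[-1,\ln D)$ has $1\le\Lambda_v(j)\le2$. Fix a value $j$ that works for a set $V_0$ of at least $n/\lambda$ elements. Call $S$ *active* if $\ln|S|>j$.

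*The first stage.* For each active $S$, generate *upper points* at rate $2z_S$ on $(j,\ln|S|]$. Give each upper point $p$ an independent uniform sign $\epsilon_p$, and keep it if $\epsilon_p=-1$. The kept points have the unbiased law above level $j$.

Let $P(v)$ be the set of upper points, kept or not, that cover $v$. The indicator that no kept point covers $v$ is
$$U_v=\prod_{p\in P(v)}\frac{1+\epsilon_p}{2}.$$
Group the elements with $1\le|P(v)|\le R$ into *cells*, putting $v$ and $w$ in the same cell when $P(v)=P(w)$. For a cell $B$ containing $v$, let $\chi_B=\prod_{p\in P(v)}\epsilon_p$. Given the upper points, these monomials are orthonormal and have mean zero.

*The second stage.* Put $\theta=D^{-1/2}\lambda^{-R}$. For active $S$, let
$$b_S=\theta\sum_B\frac{|S\cap B|}{\sqrt{|B|}}\,\chi_B ,$$
and let $b_S=0$ otherwise. Let $\tilde b_S$ be $b_S$ clipped to $[-1,1]$.

Generate the points of level at most $j$ as in the unbiased process, except that an active $S$ has rate $z_S(1+\tilde b_S)$ on $(j-1,j]$. The output has at most $2\lambda Z$ parts in expectation.

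Write $a_v=\sum_{S\ni v}z_Sb_S$ and $\tilde a_v=\sum_{S\ni v}z_S\tilde b_S$. We need three estimates.

**Claim 1.** *For $i=1,2$, both $\mathbb E|b_S-\tilde b_S|^i$ and $\mathbb E|a_v-\tilde a_v|^i$ are at most $D^{-3}$.*

**Proof.** Given the upper points, $b_S$ has degree at most $R$, and
$$\|b_S\|_2^2=\theta^2\sum_B\frac{|S\cap B|^2}{|B|}\le\theta^2D=\lambda^{-2R}.$$
Hypercontractivity gives $\|b_S\|_\lambda\le\lambda^{-R/2}\le e^{-3}$, so $\mathbb E|b_S|^\lambda\le D^{-3}$. Now use $|b_S-\tilde b_S|^i\le|b_S|^\lambda$. The bounds for $a_v$ follow by convexity. ∎

**Claim 2.** $\sum_v\mathbb Ea_v^2\le\theta^2\kappa n$.

**Proof.** The coefficient of $\chi_B$ in $a_v$ lies between $0$ and $\theta|B|^{-1/2}\sum_{w\in B}K(v,w)$. By Cauchy–Schwarz, its square is at most $\theta^2\sum_{w\in B}K(v,w)^2$. Sum over the cells, which are disjoint, and then over $v$. ∎

**Claim 3.** *For every $v$ we have $\mathbb E[U_va_v]\ge0$. For $v\in V_0$ we have $\mathbb E[U_va_v]\ge\theta/(e^5\lambda R!)$.*

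**Proof.** Given the upper points, $U_v$ and $a_v$ are polynomials in the signs with nonnegative coefficients. This proves the first assertion. If $v$ lies in the cell $B$ and $|P(v)|=r$, keeping only the monomial $\chi_B$ gives
$$\mathbb E_\epsilon[U_va_v]\ge\theta\,2^{-r}\sum_{S\ni v\text{ active}}z_S\frac{|S\cap B|}{\sqrt{|B|}}.\tag{2}$$

Fix $v\in V_0$. Let $T_1,T_2,\dots$ be independent sets containing $v$, with law
$$\nu(S)=z_S(\ln|S|-j)^+/\Lambda_v(j).$$
This law is supported on active sets and satisfies $\nu(S)\le\lambda z_S$.

Consider the upper points that do not cover $v$, and let $W$ be the set of elements covered by none of them. Then $W$ contains $v$ and is independent of $P(v)$. Conditioned on $|P(v)|=r$, where $1\le r\le R$, the cell of $v$ is therefore distributed as
$$B_r=W\cap T_1\cap\dots\cap T_r .$$
So the conditional mean of the sum in (2) is at least $\lambda^{-1}\,\mathbb E\bigl[|B_{r+1}|/\sqrt{|B_r|}\bigr]$.

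Let $h_r=\mathbb E\ln|B_r|$, which lies in $[0,\ln D]$. Some $r\in[R]$ has $h_{r+1}\ge h_r/2-1$, since otherwise $h_{R+1}<2^{-R}\ln D-1\le0$. For this $r$, Jensen's inequality gives $\mathbb E\bigl[|B_{r+1}|/\sqrt{|B_r|}\bigr]\ge1/e$.

Finally, $|P(v)|$ is Poisson with mean in $[2,4]$, so it equals $r$ with probability at least $e^{-4}2^r/r!$. Multiplying these bounds proves the claim. ∎

We now compare the two processes, conditioned on the first stage. If $U_v=0$, then $L_v$ is unaffected by the bias. If $U_v=1$, then for $s\ge0$,
$$\Pr[L_v\le j-s]=w_v(s)\,e^{-\tilde a_v\min(s,1)},\qquad\text{where }w_v(s)=e^{\Lambda_v(j)-\Lambda_v(j-s)}.$$
Integrate over $s$, using $1-e^{-t}\ge t-t^2$ for $|t|\le1$. The bias raises the conditional mean of $L_v$ by at least $c_v(\tilde a_v-\tilde a_v^2)$, where
$$c_v=\int_0^\infty w_v(s)\min(s,1)\,ds .$$
We have $c_v\ge1/2$ because $w_v(s)\ge e^{-s}$. We have $c_v\le\lambda$ because $w_v\le1$ and $\Lambda_v$ has slope $-1$ on negative levels.

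The bias changes the overall mean of $\sum e^\ell$ by $(e^j-e^{j-1})\sum_Sz_S\mathbb E\tilde b_S$. This is at most $nD^{-3}$, by Claim 1 and because $\mathbb Eb_S=0$ and $e^j<|S|$ for active $S$.

Using Claim 1 to remove the clipping, and then Claims 2 and 3, we obtain
$$\begin{aligned}\mathbb EF-F_0&\ge\sum_vc_v\mathbb E[U_va_v]-2\lambda\sum_v\mathbb Ea_v^2-O(\lambda nD^{-3})\\&\ge\theta n\Bigl(\frac1{2e^5\lambda^2R!}-2\lambda^{1-R}\Bigr)-O(\lambda nD^{-3}).\end{aligned}$$
As $D$ grows, $R\to\infty$ and $R=O(\ln\lambda)$, so $\lambda^{R-3}/R!\to\infty$. For large $D$ the last expression is thus at least $\theta\lambda^{-R}n=gn$. Together with (1), this proves the proposition. ∎

**Proof of Theorem 1(a).** Let $c=2\lambda^2$, and let $k\ge1$ be the number of vertices of positive load in an optimal solution. Compute a fractional partition maximizing $\Phi(z)-cZ$. This linear program has at most $2^Dn$ variables. By Lemma 2(a), its value is at least $\mathrm{OPT}-c(k+1)$.

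Apply Proposition 2 if $\kappa>\sqrt D$, and Proposition 3 otherwise. Then apply Lemma 2(b). The resulting tree has expected score at least
$$\Phi(z)-n+gn-cZ\ \ge\ \mathrm{OPT}-(n-1)+gn-3ck .$$

Return the better of this tree and the greedy tree. Average the last bound and that of Lemma 1, with weights in the ratio $1:3c$. The terms in $k$ cancel, so the expected error is at most $1-g'$, where $g'=g/(1+3c)$.

The error always lies in $[0,1]$, so it is at most $1-g'/2$ with probability at least $g'/2$. Repeat $O(1/g')$ times and keep the best tree. Since $g'=\Delta^{-1/2}(\ln\Delta)^{-O(\ln\ln\Delta)}$, the claim follows. ∎

## 7 The lower bound

Put $\gamma=\sqrt{\ln\Delta/\Delta}$ and $d=\lfloor\Delta/3\rfloor$. Let $q$ be a prime between $\sqrt{\Delta\ln\Delta}$ and $2\sqrt{\Delta\ln\Delta}$. This choice balances two losses:
$$\frac{\ln\Delta}{q}=O(\gamma),\qquad\frac qd=O(\gamma).\tag{3}$$
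A tuple *misses* a set $A$ if none of its entries lies in $A$.

**Lemma 3.** *Fix $\zeta$ small enough in terms of $q$, and fix $L$. From a game one can construct in polynomial time a set $\mathcal S$, of size $N$ divisible by $q$, and a sampler for $q$-tuples from $\mathcal S$ whose entries are each uniformly distributed, such that:*

- *in the YES case, some $A\subseteq\mathcal S$ of size $N/q$ is missed with probability at most $3/q$;*
- *in the NO case, every $A\subseteq\mathcal S$ is missed with probability at least $e^{-u}-2/q$, where $u=q|A|/N$.*

**Proof.** Define $\mu$ on $\mathbb F_q^q$ as follows. With probability $1/q$, draw a uniform vector. Otherwise draw uniform $s,t\in\mathbb F_q$ and output $(si+t)_{i=1}^q$. This distribution satisfies the hypotheses of Mossel's theorem. Let $\tau$ and $k$ correspond to $\eta=1/(2q)$, and require $\zeta\le\min\{q^{-2},\tau^2/(8kq)\}$.

Let $\mathcal S=Y\times\mathbb F_q^L$. To sample a tuple, choose a uniform $x\in X$ and independent uniform neighbors $y_1,\dots,y_q$ of $x$. Draw $\xi_1,\dots,\xi_q$ as in Mossel's theorem. The $i$th entry is $(y_i,\xi_i\circ\pi_{xy_i})$.

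*YES case.* Let $\sigma$ be a good labeling, and let $A=\{(y,\xi):\xi(\sigma(y))=0\}$. All $q$ edges $xy_i$ are satisfied, except with probability $q\zeta\le1/q$. When they are, the tuple misses $A$ only if the vector $(\xi_i(\sigma(x)))_i$ has no zero. This has probability at most $2/q$, since $si+t$ has a root whenever $s\ne0$.

*NO case.* Let $h_y(\xi)=\mathbf 1[(y,\xi)\notin A]$, and let $h_x(\xi)$ be the average of $h_y(\xi\circ\pi_{xy})$ over the neighbors $y$ of $x$. The probability of missing $A$ is $\mathbb E_x\mathbb E\prod_ih_x(\xi_i)$.

Call $x$ *bad* if $\mathrm{Inf}^{\le k}_j(h_x)\ge\tau$ for some $j$, and label it with such a $j$. By convexity, at least a $\tau/2$ fraction of its neighbors $y$ satisfy $\mathrm{Inf}^{\le k}_{\pi_{xy}^{-1}(j)}(h_y)\ge\tau/2$.

Each $h_y$ has at most $2k/\tau$ coordinates of low-degree influence at least $\tau/2$. Label $y$ with a random one, if there is any. In expectation this satisfies at least a $\tau^2/(4k)$ fraction of the edges at bad vertices. So at most a $4k\zeta/\tau^2\le1/(2q)$ fraction of $X$ is bad.

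By Mossel's theorem and Jensen's inequality, the probability of missing $A$ is at least
$$\mathbb E_x(\mathbb Eh_x)^q-\frac1q\ \ge\ \Bigl(1-\frac uq\Bigr)^q-\frac1q .$$
Finally, $(1-u/q)^q\ge e^{-u}(1-u^2/q)\ge e^{-u}-1/q$. ∎

By taking disjoint copies of the game, we may assume that $N$ is as large as needed in terms of $\Delta$. Sample $m=Nd/q$ independent tuples. Discard every tuple that has an entry occurring in $\Delta$ or more of the sampled tuples. Let $\operatorname{hit}(A)$ be the number of surviving tuples that meet $A$. Note that $u=q|A|/N=d|A|/m$.

**Lemma 4.** *There is $\delta=\Theta(\gamma)$ such that, with probability at least $0.99$:*

- *in the YES case, some $A$ of size $m/d$ has $\operatorname{hit}(A)\ge(1-5/q)m$;*
- *in the NO case, every $A\subseteq\mathcal S$ satisfies*
$$\operatorname{hit}(A)/m\le1-e^{-u}+\delta e^{-u/3}+2/q.\tag{4}$$

**Proof.** Given an entry of one tuple, the number of other tuples containing it is binomial with mean at most $d\le\Delta/3$. So a tuple is discarded with probability at most $qe^{-\Omega(\Delta)}$. By Markov's inequality, at most $m/q$ tuples are discarded, except with probability $q^2e^{-\Omega(\Delta)}$.

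In the YES case, at most $4m/q$ tuples miss the set from Lemma 3, except with a probability that tends to zero as $N$ grows. This proves the first assertion.

In the NO case, the number of sets with a given value of $u$ is at most
$$\exp\bigl(\tfrac md\,u\ln(eq/u)\bigr)\le\exp\bigl(\tfrac md(u\ln q+1)\bigr).$$
Put $p=(e^{-u}-2/q)^+$ and $t=\frac md(u\ln q+2)$. By the Chernoff bound, at least $mp-\sqrt{2mpt}$ sampled tuples miss a given such set, except with probability $e^{-t}$. A union bound over all sets leaves failure probability at most $(N+1)e^{-N/q}$. Moreover,
$$\sqrt{2pt/m}\le\sqrt{2e^{-u}(u\ln q+2)/d}=O(\gamma)\,e^{-u/3}.$$
Discarding tuples only lowers $\operatorname{hit}(A)$, so (4) follows. ∎

The error term in (4) decays with $u$. This lets us pass from coverage to entropy without losing a further logarithm.

**Lemma 5.** *Suppose (4) holds. If $y\in[0,\Delta]^{\mathcal S}$ satisfies $y(A)\le\operatorname{hit}(A)$ for all $A$, then*
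$$\sum_vy_v\ln y_v\le m\bigl(\ln d-1+O(\gamma)\bigr).$$

**Proof.** Let $\psi(t)=\frac1m\sum_v(y_v-td)^+$ and $t_0=\delta^{3/2}$. Fix $t\in[t_0,1]$, apply (4) to $A=\{v:y_v>td\}$, and write $s=e^{-u}$. This gives
$$\psi(t)\le1-s+\delta s^{1/3}+t\ln s+2/q .$$
The tangent to $s^{1/3}$ at $s=t$ shows that
$$\delta s^{1/3}\le\tfrac23\delta t^{1/3}+\omega s,\qquad\text{where }\omega=\tfrac13\delta t^{-2/3}\le\tfrac13 .$$
The maximum of $t\ln s-(1-\omega)s$ over $s>0$ is $t\ln t-t-t\ln(1-\omega)$, and $-\ln(1-\omega)\le2\omega$. Hence
$$\psi(t)\le1-t+t\ln t+2\delta t^{1/3}+2/q .$$
For $t\ge1$ we have $\psi(t)\le\psi(1)=O(\gamma)$, and $\psi$ vanishes for $t\ge4$. Integrating and using (3),
$$\int_{t_0}^\infty\psi(t)\frac{dt}{t}\le\ln\frac1{t_0}-2+O(\gamma).$$

Every $y\ge0$ satisfies
$$y\ln y\le y\bigl(1+\ln(t_0d)\bigr)+\int_{t_0}^\infty(y-td)^+\frac{dt}{t}.$$
Sum this over $v$, using $t_0d\ge1$ and $y(\mathcal S)\le m$. The terms in $\ln t_0$ cancel, which gives the claim. ∎

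**Proof of Theorem 1(b).** Build a graph $G$ with three kinds of vertices.

- The members of $\mathcal S$ are vertices.
- Each surviving tuple is a vertex, adjacent to its entries.
- Split $\mathcal S$ into $H=\lceil N/d\rceil$ groups of size $d$, the last possibly smaller. Each group has a *hub* adjacent to its members, and the hubs are joined by a path.

The graph is connected and has maximum degree at most $\Delta$. By (3), $N=O(\gamma m)$, so $G$ has at most $(1+O(\gamma))m$ vertices. Assume that the conclusion of Lemma 4 holds.

*YES case.* Attach each tuple that meets $A$ to one of its entries in $A$, which pays for the edge. Let each hub pay for the edges to its group. These edges form a forest, which we extend to a spanning tree.

The $m/d$ vertices of $A$ have average load at least $(1-5/q)d$, and the hubs contribute at least $(N-d)\ln d$ to the score. By convexity and (3),
$$\mathrm{OPT}\ge(m+N)\ln d-O(\gamma m).\tag{5}$$

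*NO case.* Take any solution and root its tree. Write $x_v=y_v+y'_v$, where $y_v$ counts the tuple vertices whose parent edge is paid for by $v$. Then $\sum_vy'_v\le N+H$. Since $x_v\le\Delta$,
$$x_v\ln x_v\le y_v\ln y_v+y'_v(1+\ln\Delta).$$
If $v\notin\mathcal S$, then $y_v\in\{0,1\}$. The restriction of $y$ to $\mathcal S$ satisfies the hypothesis of Lemma 5. Also $(N+H)(1+\ln\Delta)=N\ln d+O(N)$. Therefore
$$\mathrm{OPT}\le(m+N)\ln d-m+O(\gamma m).\tag{6}$$

The thresholds in (5) and (6) differ by $(1-O(\gamma))m$, which corresponds to an entropy gap of at least $1-O(\gamma)$. For a large enough $C$, an algorithm with error $1-C\gamma$ thus returns a score above (6) in the YES case. No solution has such a score in the NO case. The algorithm would distinguish the two cases in randomized polynomial time. ∎

## 8 Applications: Minimum Entropy Set Cover, Cooperative Games

In Minimum Entropy Set Cover, each element is assigned to an input set containing it. The objective is the entropy of the set assigned to a uniformly random element.

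**Corollary 1.** *Both parts of Theorem 1 hold, under the same assumptions, for Minimum Entropy Set Cover with sets of size at most $\Delta$.*

**Proof.** For (a), call a nonempty set admissible if it lies in an input set. Propositions 2 and 3 use only the bound on sizes. Apply them to a maximizer of $\Phi$, and assign the uncovered elements arbitrarily. The expected error is at most $1-g$, and Markov's inequality with repetition gives the claim.

For (b), let the elements be the surviving tuples, with one input set for each $v\in\mathcal S$, consisting of the tuples that contain $v$. By Lemmas 4 and 5, the best score is at least $m(\ln d-O(\gamma))$ in the YES case and at most $m(\ln d-1+O(\gamma))$ in the NO case. ∎

Bonchiş and Istrate define the *strictly egalitarian worst-case fairness* of a cost game as the largest divergence from the uniform distribution of a normalized core allocation. Consider the game with the cost function $f$ of Section 3. Every load vector lies in its core. Every extreme point of the core is a marginal vector of $f$, and hence a load vector.

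Since entropy is concave, the worst-case fairness of this game is $\ln n$ minus the minimum entropy of a spanning tree. So Theorem 1 also bounds, from both sides, the additive accuracy with which a least fair spanning tree can be found.

## 9 Conclusions

Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time additive error for MEST on graphs of degree $\Delta$ is $1-\Delta^{-1/2+o(1)}$ nats. In particular, under these assumptions no constant smaller than $\log_2e$ bits is achievable on all graphs. For every large fixed degree, however, the worst-case error of greedy can be beaten unconditionally.

Our two bounds on the improvement differ by a factor $(\ln\Delta)^{O(\ln\ln\Delta)}$. We expect $\sqrt{\ln\Delta/\Delta}$ to be the true order, but have not proved it.
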